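# The Exact Price of Learning in Multi-Action Restless Bandits with Weakly Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ multi-action restless bandit processes, split into finitely many groups of identical processes and tied by several linear constraints. Their transition kernels and rewards must be learned along one trajectory. Fu, Moran and Niño-Mora bounded the finite-horizon gap between an online algorithm and the offline optimum by $C_1e^{-C_2N}+\epsilon$, with constants that depend on $\epsilon$. We determine the true size of this gap. It is $O(N^{-1/2})$ per process for every instance. For almost every instance the best attainable gap is $(\kappa+o(1))/\sqrt N$, where $\kappa$ is the difference between the values of two Gaussian stochastic programs. One algorithm attains this constant without knowing the instance, and no online policy beats it on a set of kernels of positive measure. Almost everywhere, $\kappa>0$ exactly when the linear-programming relaxation is degenerate. For classical restless bandits the best online gap is therefore, almost everywhere, either exponentially small or of exact order $N^{-1/2}$.

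## I. Introduction

### A. Overview and Motivation

A restless multi-armed bandit (RMAB) is a collection of binary-action Markov decision processes that share one activation budget [Whi88]. Allowing more actions and more constraints leads to weakly coupled decision processes [AM08]. Fu, Moran and Niño-Mora [FMN24] group the processes into *gangs* of identical ones and call the system Weakly Coupled Gangs (WCG). They observe that a gang supplies many samples at each step. A controller can thus learn in the *magnitude dimension*, the number $N$ of processes, even when little time is available.

Their finite-horizon algorithm explores for a short period, solves a linear program (LP) built from the estimates, and follows its solution for $T+1$ steps. From an exponential concentration theorem [FMN24, Theorem 2] they derive their main performance guarantee [FMN24, Corollary 2]: for each $\epsilon>0$, the gap per process to the offline optimum over those steps is at most

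$$C_1e^{-C_2N}+\epsilon\qquad\text{for all large }N. \tag{1}$$

No non-degeneracy is assumed, and the result is described there as an exponentially diminishing gap. The constants depend on $\epsilon$, however, so (1) gives convergence to zero without a rate.

We find the rate and its optimal constant. Two errors of the same order $N^{-1/2}$ are involved: the transition noise, which is fresh at each step, and the estimation error, which persists. The best controller hedges against their sum.

### B. Results

We measure the gap $\Delta_N$ as in (1), from the end of exploration, against the exact offline optimum. There are three contributions.

1. Bounds for every instance and every $N$, with no additive $\epsilon$.
2. The optimal constant in the gap, with an algorithm and a matching lower bound.
3. A criterion for the constant to vanish, and a sharp bound on its size.

*1) A rate for every instance.* Theorem 1 replaces (1) by $\Delta_N\le C/\sqrt N$, and bounds the probability of a deviation $\epsilon$ by $Ce^{-N\epsilon^2/C}$. The constant does not depend on the unknown parameters.

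*2) The optimal constant.* We propose the variance-adjusted linear-programming (VALP) algorithm. On an open set of instances of full measure, Theorem 2 gives

$$\limsup_{N\to\infty}\sqrt N\,\Delta_N\le\kappa:=G(\theta,w)-G(\theta,\infty).$$

Here $\theta$ is the instance, $w$ measures the amount of exploration, and $G$ is the value of a Gaussian program that does not involve $N$. Theorem 3 gives the reverse inequality for every online policy and almost every kernel, whatever the policy's computing power. These two theorems are our main result.

*3) The size of the constant.* By Theorem 4, $\kappa>0$ for almost every degenerate instance. Hence the $\epsilon$ in (1) cannot be removed by any algorithm. The same theorem shows that $\kappa$ decays at least inversely with the amount of exploration, although the estimation error decays only with its square root.

Section II sets up the model, and Sections III–V treat the three contributions in turn. Section VI concludes. Proofs are in the appendices.

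### C. Relations to the Literature

With known parameters and a finite horizon, LP-based policies have gap $O(N^{-1/2})$ [BS20, BZ23, GGY24]. Non-degeneracy improves this to $O(1/N)$ [ZF21, BZ23, GGY24], and to an exponentially small gap when rounding is exact [GGY23, GGY24]. Theorem 1 and Theorem 2(c) carry these arguments over to the online setting; see also [YR23] on policies that follow a fluid solution. The sequel [FMN26] to [FMN24] proves exponential convergence in probability, for fixed $\epsilon$ and known parameters.

The closest work is that of Yan, Wang and Ying [YWY25]. For degenerate RMABs with known parameters and a unique LP solution, they obtain a gap $\tilde O(1/N)$ from a Gaussian stochastic program centred at that solution. Our $G(\theta,\infty)$ is a version of their program, and our example adapts theirs. We add the estimation error to the program. We also show that their rate is out of reach once the kernel must be learned over a bounded number of steps.

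Work on learning has mostly concerned the time dimension [AB22, AM23, WXTT23]. For average rewards, [WZWX26] gives upper bounds for plug-in policies trained on a simulator, and [HZX+26] obtains a gap $O(1/N)$ with known parameters. The rates faster than $N^{-1/2}$ in both papers assume non-degeneracy. We know of no earlier sharp lower bound or optimal constant for the online gap in the magnitude dimension.

Gaussian limit experiments, Bayesian lower bounds and discretized pilot estimates come from Le Cam's theory [vdV98]. Versions for batched experiments appear in [HP23, CN23]. The idea of adjusting a safety margin for estimation error is classical in inventory control [Hay69].

## II. The Problem

We write $|\cdot|$ for the $\ell_1$ norm and $\operatorname{dist}$ for the corresponding distance. The constant $C$ does not depend on $N$ and may change between lines. "Almost every" refers to Lebesgue measure on the polytope in question.

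### A. System Model

Gang $i\in\{1,\dots,I\}$ has $N_i=hN_i^0$ processes, a finite state space $\mathbf S_i$ and a finite action space. Put $N=\sum_iN_i$ and $\nu_i=N_i/N$. Limits in $N$ are taken along $h\to\infty$. Let $\mathbf S$ be the disjoint union of the $\mathbf S_i$. Label the state-action (SA) pairs by $\iota\in\{1,\dots,\mathcal I\}$, with gang $i_\iota$ and state $s_\iota$.

A process in pair $\iota$ moves to a state drawn from a distribution $p_\iota$ on $\mathbf S_{i_\iota}$. It also earns a reward in $[0,1]$ whose law depends only on $\iota$ and has mean $r_\iota$. All these draws are independent and observed. Let $\mathscr P$ be the polytope of kernels $p=(p_\iota)$.

Let $X_t\in\mathbb R^{\mathbf S}$ and $Z_t\in\mathbb R^{\mathcal I}$ be the fractions of the $N$ processes in each state and in each SA pair at time $t$. With $\mathbf 1_s$ the unit vector of state $s$, define

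$$\mathcal Uz=\sum_\iota z_\iota\mathbf 1_{s_\iota},\qquad \mathcal Pz=\sum_\iota z_\iota p_\iota .$$

The state lies in $\mathscr X=\{x\ge0:\sum_{s\in\mathbf S_i}x(s)=\nu_i\text{ for all }i\}$. Let $\mathsf H$ be the space of vectors that sum to zero on each $\mathbf S_i$, and put $d=\dim\mathsf H$.

The coupling consists of finitely many constraints $f_\ell\cdot Z_t=0$ or $f_\ell\cdot Z_t\le0$, imposed at every step. Let $\mathscr Z$ be the polytope of all $z\ge0$ that obey them and have $\mathcal Uz\in\mathscr X$. Put

$$\mathscr Z(x)=\{z\in\mathscr Z:\mathcal Uz=x\},\qquad\mathscr Z_N(x)=\mathscr Z(x)\cap N^{-1}\mathbb Z^{\mathcal I}.$$

A policy must choose $Z_t\in\mathscr Z_N(X_t)$. It may be randomized and history-dependent. We assume the following throughout.

**Feasibility Condition:** *Each $\mathscr Z(x)$, $x\in\mathscr X$, is non-empty. There is $C_0$ such that, whenever $Nx$ is integral, every point of $\mathscr Z(x)$ is within $C_0/N$ of $\mathscr Z_N(x)$.*

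For upper bounds on non-negative costs with a cost-free action, this holds by rounding down. For rational $f_\ell$ it holds as soon as every state of every $N$-system admits a feasible action. Indeed, if a system $Ay\le b$ with integral $A$ has an integral solution, then every real solution lies within a distance depending only on $A$ of an integral one [CGST86].

The *structure* consists of the state and action spaces, the $N_i^0$, the constraints and the horizon $T\ge1$. It is known to the controller.

### B. The Offline and the Online Problem

An *instance* is $\theta=(p,r,x)\in\Theta:=\mathscr P\times[0,1]^{\mathcal I}\times\mathscr X$. For $y=(y_0,\dots,y_T)$ put $r\cdot y=\sum_tr\cdot y_t$ and

$$(\mathcal A_py)_t=\mathcal Uy_t-\mathcal Py_{t-1},\qquad y_{-1}=0 .$$

The offline optimum $V_N(\theta)$ is the maximum of $\mathbb E[r\cdot Z]$ over policies started at $X_0=x$. Every policy has $\mathbb E[\mathcal A_pZ]=(x,0,\dots,0)$, so

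$$V_N(\theta)\le V(\theta):=\max\{r\cdot z:\ z\in\mathscr Z^{T+1},\ \mathcal A_pz=(x,0,\dots,0)\}. \tag{2}$$

In the online problem $p$ and $r$ are unknown. A given exploration policy runs until a finite stopping time, which we relabel as $t=0$. Let $NW_\iota$ be the number of transitions it has observed from pair $\iota$. Let $\hat p,\hat r$ be the sample means, with arbitrary admissible values for unvisited pairs. Put $\hat\theta=(\hat p,\hat r,X_0)$, and let $\hat z$ solve (2) for $\hat\theta$.

An *online policy* then controls steps $0,\dots,T$ using everything observed so far. Its gap is

$$\Delta_N=\mathbb E\big[V_N(p,r,X_0)-r\cdot Z\big]\ge0 .$$

## III. Convergence in the Magnitude Dimension

A policy *tracks* targets $a_t\in\mathbb R^{\mathcal I}$ if $Z_t$ is a point of $\mathscr Z_N(X_t)$ nearest to $a_t$. The following deterministic estimate controls all such policies.

**Lemma 1.** *There is $K$, depending only on the structure, with the following property. Let $\mathscr K=\prod_{t=0}^T\mathscr K_t$, where each $\mathscr K_t$ is $\mathscr Z$ or one of its tangent cones. Suppose $y\in\mathscr K$, $\rho\ge0$ and, for all $t$,*

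$$|y_t-a_t|\le\rho+\operatorname{dist}\big(a_t,\{y'\in\mathscr K_t:\mathcal Uy'=\mathcal Uy_t\}\big).$$

*Then for every $q\in\mathscr P$,*

$$|y-a|\le K\big(\rho+\operatorname{dist}(a,\mathscr K)+|\mathcal A_q(a-y)|\big).$$

**Theorem 1.** *There is $C$, depending only on the structure, such that $V-V_N\le C/\sqrt N$ and the following holds. Take any $p,r,N$, any exploration policy and any $\underline w\in(0,1]$, and put $\beta=\mathbb P\{\min_\iota W_\iota<\underline w\}$. The policy that tracks $\hat z$ satisfies*

$$\mathbb P\big\{|Z-\hat z|+|V(p,r,X_0)-r\cdot Z|>\epsilon\big\}\le Ce^{-N\underline w\epsilon^2/C}+\beta\quad\text{for all }\epsilon>0,$$

$$\Delta_N\le\frac{C}{\sqrt{N\underline w}}+(T+1)\beta .$$

Appendix A proves both statements.

In [FMN24] exploration stops once each SA pair has held more than a prescribed fraction of the processes. For that rule, Theorem 1 applies with $\underline w$ the smallest such fraction and $\beta=0$.

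To identify a constant, we need exploration to have a limit.

**Exploration Condition:** *There are $x\in\mathscr X$, $w\in(0,\infty)^{\mathcal I}$ and $C$, which may depend on the unknown parameters, such that for all $N$ and $\epsilon>0$,*

$$\mathbb P\{|X_0-x|+|W-w|>\epsilon\}\le Ce^{-N\epsilon^2/C}. \tag{3}$$

A *Lipschitz rule* starts within $O(N^{-1/2})$ of a state $x^{\rm in}$ and tracks $g_t(X_t)$ for $t=-T^*,\dots,-1$. Here $T^*$ is fixed, and the maps $g_t:\mathscr X\to\mathscr Z$ are Lipschitz with $\mathcal Ug_t(x')=x'$. Define

$$x_{-T^*}=x^{\rm in},\qquad x_{t+1}=\mathcal Pg_t(x_t),\qquad x=x_0,\qquad w=\sum_{t<0}g_t(x_t).$$

The rule is *covering* if $w>0$ whenever $x^{\rm in}>0$ and $p$ has full support. For an RMAB, activating the same fraction of every state is a covering rule.

**Lemma 2.** *A Lipschitz rule satisfies (3). Under the map $(p,x^{\rm in})\mapsto(p,x)$, preimages of null sets are null.*

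Appendix B proves Lemma 2.

## IV. Optimal Learning and Control for a Finite Time Horizon

### A. Regular Instances

Suppose (2) has a unique solution $z$, and let $\mathscr F_t$ be the smallest face of $\mathscr Z$ that contains $z_t$. We call $\theta$ *regular* if, in addition,

$$\sum_{t=0}^T\dim\mathscr F_t=(T+1)d .$$

Theorem 4 will show that almost every instance is regular. A regular instance is *non-degenerate* if $\dim\mathscr F_t=d$ for every $t$, and *degenerate* otherwise.

Let $\mathsf D_t$ be the linear space parallel to $\mathscr F_t$, and let $\mathscr C_t$ be the tangent cone of $\mathscr Z$ at $z_t$. Write $\mathsf D$ and $\mathscr C$ for their products over $t$.

**Lemma 3.** *Every regular instance has a neighbourhood in $\Theta$ whose instances are all regular and have the same faces. On this neighbourhood $z$ is Lipschitz, and the following hold with a uniform $C$.*

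*(a) $\mathcal A_p:\mathsf D\to\mathsf H^{T+1}$ has an inverse $\mathcal M$ of norm at most $C$, and $\mathcal U\mathscr C_t=\mathsf H$ for all $t$.*

*(b) There are vectors $v$ and $c$, continuous in $(p,r)$ and independent of $x$, such that $c$ vanishes on $\mathsf D$ and*

$$c\cdot y=v\cdot\mathcal A_py-r\cdot y\ \ \text{for all }y,\qquad |y-\mathcal M\mathcal A_py|\le C\,c\cdot y\ \ \text{for }y\in\mathscr C. \tag{4}$$

*(c) Every policy started at $x$ has $V(\theta)-\mathbb E[r\cdot Z]=\mathbb E[c\cdot(Z-z)]$.*

Appendix C proves Lemma 3.

The operator $\mathcal A_p$ is block triangular. Hence a regular instance is non-degenerate exactly when $\mathcal U:\mathsf D_t\to\mathsf H$ is bijective for every $t$, so that every state fluctuation can be absorbed within the optimal face. This is the usual notion [ZF21, BZ23, GGY24]. For a single-gang RMAB it says that at each step some state is split between the two actions.

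### B. The Gaussian Program

Fix a regular $\theta$. Let $w\in(0,\infty)^{\mathcal I}$, or let $w=\infty$, which stands for a known kernel. Put $\Sigma_\iota=\operatorname{diag}(p_\iota)-p_\iota p_\iota^\top$. Take independent vectors

$$\xi_{t,\iota}\sim\mathcal N(0,z_{t,\iota}\Sigma_\iota),\qquad u_\iota\sim\mathcal N(0,\Sigma_\iota/w_\iota),\qquad 0\le t<T,$$

and define

$$\zeta_{t,\iota}=\xi_{t,\iota}+z_{t,\iota}u_\iota,\qquad b(\zeta)=\Big(0,\ \sum_\iota\zeta_{0,\iota},\ \dots,\ \sum_\iota\zeta_{T-1,\iota}\Big). \tag{5}$$

Here $\xi$ is the transition noise and $u$ is the estimation error. The controller sees only $\zeta$.

A *plan* is an integrable $Y\in\mathscr C$ with $\mathcal A_pY=b(\zeta)$, in which each $Y_t$ is a function of $\zeta_{<t}=(\zeta_0,\dots,\zeta_{t-1})$. Define

$$G(\theta,w)=\inf_{\text{plans}}\mathbb E[-r\cdot Y]=\inf_{\text{plans}}\mathbb E[c\cdot Y]\ge0,\qquad\kappa(\theta,w)=G(\theta,w)-G(\theta,\infty).$$

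The two infima agree by (4), since $b(\zeta)$ is centred.

The algorithm uses an unconstrained form of this program. For $L\ge1$, let $\Pi_L$ be the set of maps $\pi(\zeta)=(\pi_t(\zeta_{<t}))_{t=0}^T$ that are $L$-Lipschitz and bounded by $L$. With $K$ from Lemma 1, put

$$\Psi_\theta(y,\zeta)=-r\cdot y+K\big(\operatorname{dist}(y,\mathscr C)+|\mathcal A_py-b(\zeta)|\big),\qquad J(\theta,w;\pi)=\mathbb E\,\Psi_\theta(\pi(\zeta),\zeta).$$

**Lemma 4.** *For regular $\theta$ we have $G(\theta,w)=\lim_{L\to\infty}\inf_{\pi\in\Pi_L}J(\theta,w;\pi)<\infty$, and $G$ is Borel. For finite $w$, all $(\theta',w')$ near $(\theta,w)$ and all $\pi\in\Pi_L$,*

$$|J(\theta',w';\pi)-J(\theta,w;\pi)|\le CL\,(|\theta'-\theta|+|w'-w|)^{1/2}. \tag{6}$$

**Proposition 1.** *If the Exploration Condition holds and $\theta=(p,r,x)$ is regular, then*

$$\sqrt N\,\mathbb E\big[V(p,r,X_0)-V_N(p,r,X_0)\big]\to G(\theta,\infty).$$

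Appendices D and E prove these statements. Thus $G(\theta,\infty)$ is the loss against the LP that even a fully informed controller incurs.

### C. The Variance-Adjusted Algorithm

Let $n_{t,\iota}\in\mathbb Z^{\mathbf S}$ count the successor states of the processes in pair $\iota$ at time $t$. The residuals

$$\zeta^N_{t,\iota}=N^{-1/2}\big(n_{t,\iota}-NZ_{t,\iota}\hat p_\iota\big)$$

are observable, and under every policy

$$\sqrt N\,\mathcal A_{\hat p}(Z-\hat z)=b(\zeta^N). \tag{7}$$

Put $\delta=N^{-1/4}$ and $L_N=1+\log N$. VALP consists of these steps.

i) Draw $\omega$ uniformly from $[0,1)$. Replace each coordinate $y$ of $(\hat\theta,W)$ by $\delta\lfloor y/\delta+\omega\rfloor$. The *pilot* $(\bar\theta,\bar w)$ is the Euclidean projection of the result onto $\Theta\times[\delta,\infty)^{\mathcal I}$.

ii) If $\bar\theta$, or some instance within distance $\delta$ of $\hat\theta$, is not regular, track $\hat z$.

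iii) Otherwise, if $\hat\theta$ is non-degenerate, track the point $a_t$ in the affine hull of its face $\mathscr F_t$ that has $\mathcal Ua_t=X_t$.

iv) Otherwise choose $\pi\in\Pi_{L_N}$, as a fixed function of $N$ and the pilot, that minimizes $J(\bar\theta,\bar w;\cdot)$ to within $1/L_N$. Track

$$a_t=\hat z_t+N^{-1/2}\pi_t(\zeta^N_{<t}). \tag{8}$$

The rounding in step i) makes the choice of $\pi$ asymptotically independent of the data. Learning continues in step iv), because past residuals carry information about $u$. That step is a convex problem, and we make no claim about its running time.

**Theorem 2.** *Assume the Exploration Condition and put $\theta=(p,r,x)$. The gap of VALP has the following properties.*

*(a) For every $\theta$, $\Delta_N=O(N^{-1/2})$.*

*(b) If $\theta$ is regular, $\limsup_N\sqrt N\,\Delta_N\le\kappa(\theta,w)$.*

*(c) If $\theta$ is regular and non-degenerate, $\Delta_N=O(1/N)$. If also the vertices of $\mathscr Z(x')$ lie in $\mathscr Z_N(x')$ whenever $Nx'$ is integral, then $\Delta_N\le Ce^{-N/C}$.*

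Appendix F proves Theorem 2. The last hypothesis holds for an RMAB with an integral budget, because $N\mathscr Z(x')$ is then a transportation polytope with integral margins.

### D. A Matching Lower Bound

A policy that guesses the kernel does well when its guess is right, so a lower bound must allow exceptional kernels. The next theorem shows that they form a null set. It is stated on an arbitrary face of $\mathscr P$, which covers kernels with prescribed zeros as well as $\mathscr P$ itself.

**Theorem 3.** *Fix the reward laws and a face $\mathscr P'$ of $\mathscr P$, with uniform probability measure $dp$. Assume the Exploration Condition for almost every $p\in\mathscr P'$, with limits $x(p),w(p)$. Let $\mathscr R$ be the set of these $p$ for which $\theta(p)=(p,r,x(p))$ is regular, and write $\kappa(p)=\kappa(\theta(p),w(p))$. For every sequence of online policies and every Borel set $O\subset\mathscr R$,*

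$$\liminf_{N\to\infty}\int_O\sqrt N\,\Delta_N(p)\,dp\ \ge\ \int_O\kappa(p)\,dp. \tag{9}$$

*In particular, $\limsup_N\sqrt N\,\Delta_N(p)\ge\kappa(p)$ for almost every $p\in\mathscr R$.*

Appendix G proves Theorem 3. The policies here may know the reward laws, while VALP does not. Unknown rewards therefore cost nothing at order $N^{-1/2}$.

## V. The Size of the Price of Learning

### A. Degeneracy and the Amount of Exploration

**Theorem 4.** *Fix any structure.*

*(a) For regular $\theta$ and finite $w$, put $\alpha=\max_\iota\sum_{t<T}z_{t,\iota}/w_\iota$. Then*

$$0\le\kappa(\theta,w)\le(\sqrt{1+\alpha}-1)\,G(\theta,\infty)\le\frac{C}{\min_\iota w_\iota},$$

*where $C$ depends only on the structure. If $\theta$ is non-degenerate, $\kappa(\theta,w)=0$.*

*(b) The regular instances form an open subset of $\Theta$ of full measure.*

*(c) For almost every degenerate $\theta$, we have $\kappa(\theta,w)>0$ for all finite $w$.*

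Appendix H proves Theorem 4. Lemma 2 and Fubini's theorem transfer parts (b) and (c) to a single trajectory. Together with Theorems 2 and 3, this gives a dichotomy.

**Corollary 1.** *Explore by a covering Lipschitz rule. For almost every $(r,x^{\rm in})$, any reward laws with means $r$, and any sequence $\phi$ of online policies, almost every $p\in\mathscr P$ falls into one of two cases.*

1. *The instance is non-degenerate. VALP has gap $O(1/N)$, and $O(e^{-N/C})$ for an RMAB.*
2. *The instance is degenerate, and*

$$0<\kappa(p)=\limsup_N\sqrt N\,\Delta_N^{\rm VALP}(p)\le\limsup_N\sqrt N\,\Delta_N^{\phi}(p).$$

### B. An Example

Take one gang with states $1,2$ and $T=1$. Exactly half of the processes must be active. A passive process keeps its state with probability $7/8$, and an active one changes state with probability $7/8$. The reward is $1$ for being active in state $1$, and $0$ otherwise. Explore from $(1/2,1/2)$ for $T^*$ steps by activating half of each state. Then $x=(1/2,1/2)$ and $w_\iota=T^*/4$.

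If a mass $m$ is activated in state $1$ at time $0$, the LP earns $m+\min\{1/2,\ 7/8-3m/2\}$. The unique optimum is $m=1/4$. The faces have dimensions $2$ and $0$, and $d=1$, so the instance is regular and degenerate.

Perturb $m$ by $y/\sqrt N$. The Gaussian program becomes

$$G=\min_y\Big\{\mathbb E\big(\tfrac32y-B\big)^+-y\Big\},\qquad B\sim\mathcal N(0,\sigma_w^2),\quad\sigma_w^2=\tfrac7{64}\big(1+1/T^*\big).$$

Let $\Phi$ be the standard normal distribution function and $\gamma=\Phi^{-1}(2/3)$. The unique minimizer is $y=2\gamma\sigma_w/3$, and $G=\sigma_w\Phi'(\gamma)$. Hence

$$\kappa=\tfrac{\sqrt7}{8}\,\Phi'(\gamma)\Big(\sqrt{1+1/T^*}-1\Big)\approx0.120\Big(\sqrt{1+1/T^*}-1\Big).$$

Here $\alpha=1/T^*$, so the first upper bound in Theorem 4(a) is attained.

Following the estimated LP corresponds to $y=0$. Treating the estimate as exact in the offline Gaussian program corresponds to $y=2\gamma\sigma_\infty/3$. Both choices are strictly suboptimal.

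## VI. Conclusions

The finite-horizon online gap of a WCG is $O(N^{-1/2})$ for every instance. For almost every instance its optimal constant is the increase in the value of a Gaussian program when the estimation error is added to the noise. Almost everywhere this constant vanishes exactly under non-degeneracy, so that assumption cannot be dropped from exponential guarantees.

We have not identified the constant on the null set of non-regular instances. We have also left aside the design of the exploration policy and the long-run objective.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Hoffman's bound [Hof52] states that $\operatorname{dist}(a,\{y:Ay\le b\})\le H|(Aa-b)^+|$ whenever the set is non-empty, with $H$ depending only on $A$. Only finitely many sets $\mathscr K_t$ can occur, so

$$|y_t-a_t|\le\rho+C\big(\operatorname{dist}(a_t,\mathscr K_t)+|\mathcal U(a_t-y_t)|\big).$$

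A kernel does not increase the $\ell_1$ norm. Hence $|\mathcal U(a_t-y_t)|\le|(\mathcal A_q(a-y))_t|+|a_{t-1}-y_{t-1}|$. Induction on $t$ finishes the proof. ∎

*Proof of Theorem 1.* Realize the exploration data for each pair as an initial segment of an i.i.d. sequence. For i.i.d. variables in $[0,1]$, the probability that some sample mean with at least $n_0$ terms errs by more than $\epsilon$ is at most $2e^{-2n_0\epsilon^2}$. This follows from Hoeffding's lemma and Doob's inequality for the reverse martingale of sample means.

Put $e=|\hat p-p|+|\hat r-r|$ and $\mu=(X_t-\mathcal PZ_{t-1})_{t=1}^T$. The preceding bound, and Hoeffding's inequality conditionally on each action, give

$$\mathbb P\{e>\epsilon,\ \min_\iota W_\iota\ge\underline w\}\le Ce^{-N\underline w\epsilon^2/C},\qquad\mathbb P\{|\mu|>\epsilon\}\le Ce^{-N\epsilon^2/C}. \tag{10}$$

Let $z'$ solve (2) for $(p,r,X_0)$. Build a feasible $y$ for $\hat\theta$ by choosing at each step the admissible point nearest to $z'_t$. Lemma 1 with $q=\hat p$ and $\rho=0$ gives $|y-z'|\le Ce$. The roles of the two kernels can be exchanged, so $|V(\hat\theta)-V(p,r,X_0)|\le Ce$.

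Now track any targets with $|a-\hat z|\le L/\sqrt N$. Then $|\mathcal A_p(a-Z)|\le2L/\sqrt N+Te+|\mu|$. Lemma 1 with $q=p$ and $\rho=C_0/N$ yields

$$|Z-\hat z|+|V(p,r,X_0)-r\cdot Z|\le C\Big(\frac{1+L}{\sqrt N}+e+|\mu|\Big). \tag{11}$$

Take $L=0$. The tail bound follows from (10); for $\epsilon=O(N^{-1/2})$ it is trivial after enlarging $C$. The bound on $\Delta_N$ follows by integration, using $V_N\le V\le T+1$. Taking $\hat p=p$ and $\hat r=r$ in (11) gives $V-V_N\le C/\sqrt N$. ∎

## Appendix B: Proof of Lemma 2

We have $|Z_t-g_t(X_t)|\le C_0/N$. By induction,

$$|X_0-x|+|W-w|\le C\Big(N^{-1/2}+\sum_{t<0}|X_{t+1}-\mathcal PZ_t|\Big),$$

and Hoeffding's inequality gives (3).

It suffices to prove the second claim for one step, the Lipschitz map $F(p,x')=(p,\mathcal Pg_t(x'))$. The function $g_t$ is differentiable at almost every $x'$. There the Jacobian of $F$ is the determinant of $\mathcal P\,Dg_t(x')$ on $\mathsf H$. This is a polynomial in $p$ that equals $1$ when $\mathcal P=\mathcal U$, so it is non-zero almost everywhere. By the area formula, the absolute Jacobian integrates to zero over the preimage of a null set. That preimage is therefore null. ∎

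## Appendix C: Proof of Lemma 3

Vectors in $\mathscr C_t$ have zero mass in each gang, so $\mathcal A_p\mathscr C\subset\mathsf H^{T+1}$. If $0\ne y\in\mathsf D$ and $\mathcal A_py=0$, then both $z\pm\epsilon y$ are feasible for small $\epsilon$, contrary to uniqueness. By the dimension count, $\mathcal A_p:\mathsf D\to\mathsf H^{T+1}$ is bijective.

Suppose $(\mathcal Uz_t)(s)=0$. Then no pair in the support of $z_{t-1}$ leads to $s$, and so $(\mathcal A_py)_t(s)=0$ for all $y\in\mathsf D$. The gang of $s$ has another state, so this contradicts surjectivity. Hence $\mathcal Uz_t>0$. For $\eta\in\mathsf H$ and small $\epsilon>0$, choose $z'\in\mathscr Z(\mathcal Uz_t+\epsilon\eta)$. Then $(z'-z_t)/\epsilon\in\mathscr C_t$ is mapped to $\eta$. This proves (a) at $\theta$.

Define $v\in\mathsf H^{T+1}$ by $v\cdot\mathcal A_py=r\cdot y$ for $y\in\mathsf D$, and define $c$ by the identity in (4). For $y\in\mathscr C\setminus\mathsf D$, the vector $y'=y-\mathcal M\mathcal A_py$ is a non-zero feasible direction at $z$. Uniqueness gives $c\cdot y=-r\cdot y'>0$. Compactness modulo $\mathsf D$ now gives

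$$c\cdot y\ge\operatorname{dist}(y,\mathsf D)/C\qquad(y\in\mathscr C). \tag{12}$$

The linear map $y\mapsto y'$ vanishes on $\mathsf D$, so (4) follows.

For nearby instances $\mathcal A_p$ remains invertible on $\mathsf D$. The flow equations then have a unique solution $\tilde z\in z+\mathsf D$. It depends smoothly on the instance and stays in the relative interior of the same faces. The new $c$ vanishes on $\mathsf D$ and is close to the old one, so (12) persists.

Any feasible $z''$ for the new instance has $r\cdot(\tilde z-z'')=c\cdot(z''-\tilde z)\ge0$. Equality forces $z''\in z+\mathsf D$, and hence $z''=\tilde z$. Thus $\tilde z$ is the unique optimum, and the instance is regular.

Finally, (c) follows from (4) and $\mathbb E[\mathcal A_p(Z-z)]=0$. ∎

## Appendix D: Proof of Lemma 4

Given $\pi\in\Pi_L$, let $Y_t$ be a measurably chosen point nearest to $\pi_t$ in

$$\{y\in\mathscr C_t:\mathcal Uy=\mathcal PY_{t-1}+b_t(\zeta)\}.$$

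This set is non-empty by Lemma 3(a). By Lemma 1, $Y$ is a plan, and $-r\cdot Y\le-r\cdot\pi+|Y-\pi|\le\Psi_\theta(\pi,\zeta)$. So $G\le J(\theta,w;\pi)<\infty$.

Conversely, a plan has $\Psi_\theta(Y,\zeta)=-r\cdot Y$. Each $Y_t$ is an $L^1$ limit of bounded Lipschitz functions of $\zeta_{<t}$, and $\Psi_\theta$ is Lipschitz. This proves the formula for $G$.

Near $(\theta,w)$ the cone $\mathscr C$ is constant and the covariance $\Gamma$ of $\zeta$ is Lipschitz in the parameters. Couple the noises as $\Gamma^{1/2}g$ with one standard Gaussian $g$. The operator-norm inequality $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}$ gives (6). The same coupling gives continuity in $\theta$ when $w=\infty$. As an infimum of continuous functions, $G$ is Borel. ∎

## Appendix E: Proof of Proposition 1

Write $\Lambda=\sqrt N\,(V(p,r,X_0)-r\cdot Z)$, where $p$ is the true kernel. The next two lemmas bound its mean from above and below, both online and offline.

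**Lemma 5.** *Under the hypotheses of Proposition 1, the policy that tracks (8) with a deterministic $\pi\in\Pi_{L_N}$ has $\mathbb E\Lambda\le J(\theta,w;\pi)+o(1)$, uniformly in $\pi$. If the policy uses $p,r$ in place of $\hat p,\hat r$, the same holds with $J(\theta,\infty;\pi)$.*

*Proof.* Let $\Omega_N$ be the event $|\hat\theta-\theta|+|W-w|+|\mu|\le N^{-1/3}$. By (3) and (10) it fails with probability at most $Ce^{-N^{1/3}/C}$. The variables whose means we compare are polynomially bounded in $N$, so the complement is negligible. On $\Omega_N$, for large $N$, Lemma 3 and (11) give $\hat z-z\in\mathsf D$ and $|\hat z-z|+|Z-z|\le CN^{-1/3}$.

*Step 1: the residuals.* Generate successor states from independent i.i.d. sequences, one for each $\iota$ during exploration and one for each $(t,\iota)$ afterwards. Let $S_\iota(n)$ and $S_{t,\iota}(n)$ be the centred counts of the first $n$ terms. On $\Omega_N$,

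$$\zeta^N_{t,\iota}=N^{-1/2}\Big[S_{t,\iota}(NZ_{t,\iota})-\frac{Z_{t,\iota}}{W_\iota}S_\iota(NW_\iota)\Big].$$

Replace $Z,W$ by $z,w$, taking integer parts in the arguments, and call the result $\tilde\zeta^N$. Each argument moves by $O(N^{2/3})$. Doob's inequality gives $\mathbb E|\zeta^N-\tilde\zeta^N|=O(N^{-1/6})$. Likewise, $\sqrt N(\hat p_\iota-p_\iota)$ is within $O(N^{-1/6})$ in $L^1$ of a centred variable, so its mean tends to zero.

A normalized sum of $n$ bounded centred i.i.d. vectors in fixed dimension is within $O((1+\log n)/\sqrt n)$, in quadratic Wasserstein distance, of the Gaussian with the same covariance [Zha18]. Apply this to the independent sums in $\tilde\zeta^N$. For every $1$-Lipschitz $\psi$ we obtain

$$|\mathbb E\psi(\zeta^N)-\mathbb E\psi(\zeta)|\le CN^{-1/6}. \tag{13}$$

*Step 2: tracking.* Put $Y^N=\sqrt N(Z-\hat z)$. Near $z$, the polytope $\mathscr Z^{T+1}$ coincides with $z+\mathscr C=\hat z+\mathscr C$. So on $\Omega_N$, for large $N$,

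$$\operatorname{dist}(a,\mathscr Z^{T+1})\le N^{-1/2}\operatorname{dist}(\pi(\zeta^N),\mathscr C).$$

Lemma 1 with $q=\hat p$, together with (7), gives

$$-r\cdot Y^N\le\Psi_\theta(\pi(\zeta^N),\zeta^N)+C\big(N^{-1/2}+L_N|\hat p-p|\big).$$

The first term on the right is a $CL_N$-Lipschitz function of $\zeta^N$. By (13), $\mathbb E[-r\cdot Y^N]\le J(\theta,w;\pi)+o(1)$.

*Step 3: the estimated LP.* Let $z'$ solve (2) for $(p,r,X_0)$, so that $\Lambda=\sqrt N\,r\cdot(z'-\hat z)-r\cdot Y^N$. On $\Omega_N$ we have $z'-\hat z\in\mathsf D$. By (4),

$$\sqrt N\,r\cdot(z'-\hat z)=\sum_{t=1}^T\sum_\iota\hat z_{t-1,\iota}\;v_t\cdot\sqrt N(p_\iota-\hat p_\iota).$$

Replacing $\hat z$ by $z$ costs $O(N^{-1/6})$, and the mean then tends to zero by Step 1.

If the policy uses $p$ and $r$, the terms containing $S_\iota$ are absent and $z'=\hat z$. The same proof applies. ∎

**Lemma 6.** *Fix the reward laws, a regular $\theta=(p,r,x)$ with $p$ in the relative interior of a face $\mathscr P'$, and a finite $w>0$. For each $N$ fix an exploration history that is possible under $\mathscr P'$, with $(\hat p,X_0,W)\to(p,x,w)$. Draw the true kernel $p^N$ from the posterior, given that history, of the uniform prior on $\mathscr P'$. If $O$ is Borel and $\mathbb P\{p^N\in O\}\to1$, then all online policies satisfy*

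$$\liminf_N\mathbb E\big[1\{p^N\in O\}\Lambda\big]\ge G(\theta,w).$$

*If instead the true kernel is $p$ and $X_0\to x$, all policies satisfy $\liminf_N\mathbb E\Lambda\ge G(\theta,\infty)$.*

*Proof.* In this proof let $\hat z$ solve (2) for $(\hat p,r,X_0)$, so that (7) still holds. For large $N$, $Y^N=\sqrt N(Z-\hat z)$ lies in $\mathscr C$.

Since $\mathbb E[\Lambda\mid p^N]\ge0$, we may intersect $O$ with a small neighbourhood of $p$. Let $c^N$ be the vector of Lemma 3 for $(p^N,r)$. The LP solutions of nearby instances differ by elements of $\mathsf D$, so Lemma 3(c) gives

$$\mathbb E\big[1\{p^N\in O\}\Lambda\big]=\mathbb E\big[1\{p^N\in O\}\,c^N\cdot Y^N\big].$$

Pass to a subsequence along which this converges to its lower limit $\lambda_*$, which we may assume finite.

*Step 1: the posterior.* Actions, stopping decisions and rewards contribute factors to the likelihood that do not involve the kernel. So at every time the rows of $p^N$ are conditionally independent and Dirichlet, with parameters one plus the transition counts.

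Suppose row $\iota$ has $n$ observations with empirical frequency $\bar p_\iota$, where $n/N\to\omega_\iota>0$ and $\bar p_\iota\to p_\iota$. Write the Dirichlet vector as normalized independent gamma variables. The central limit theorem and the delta method give

$$\sqrt N(p^N_\iota-\bar p_\iota)\Rightarrow\mathcal N(0,\Sigma_\iota/\omega_\iota). \tag{14}$$

*Step 2: tightness.* Put $u^N=\sqrt N(p^N-\hat p)$ and $\xi^N_{t,\iota}=N^{-1/2}(n_{t,\iota}-NZ_{t,\iota}p^N_\iota)$. Then $\zeta^N_{t,\iota}=\xi^N_{t,\iota}+Z_{t,\iota}u^N_\iota$. The $u^N$ are tight by (14), and the $\xi^N$ have bounded second moments. On $\{p^N\in O\}$, (4) and (7) give

$$|Y^N|\le C\big(c^N\cdot Y^N+|\mathcal A_{p^N}Y^N|\big)\le C\big(c^N\cdot Y^N+|\xi^N|+|u^N|\big).$$

Hence $Y^N$ is tight, and $Z\to z$ in probability. Along a further subsequence, $(u^N,\xi^N,Y^N)\Rightarrow(u,\xi,Y)$. Define $\zeta$ from this limit by (5). Then $Y\in\mathscr C$ and $\mathcal A_pY=b(\zeta)$. Fatou's lemma gives $\mathbb E[c\cdot Y]\le\lambda_*$.

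*Step 3: the limit does not anticipate.* We use one elementary fact twice. Suppose the conditional law of $A_N$ given $\mathcal G_N$ converges in probability to a fixed law, and $B_N$ is $\mathcal G_N$-measurable. Then in any joint limit $(A,B)$, the variable $A$ has that law and is independent of $B$. This follows by factoring characteristic functions.

First condition on $p^N$ and on the history up to and including $Z_t$. By the multinomial central limit theorem, $\xi_t$ has the law specified before (5) and is independent of $(u,\xi_{<t},Y_{\le t})$.

Next condition on that history alone. The pooled frequency of row $\iota$ is $\hat p_\iota+m^N_{t,\iota}/\sqrt N$, where

$$m^N_{t,\iota}=\frac{\sum_{s<t}\zeta^N_{s,\iota}}{W_\iota+\sum_{s<t}Z_{s,\iota}}.$$

The limit $m_t$ of $m_t^N$ is a linear function of $\zeta_{<t}$. By (14), $u-m_t$ is independent of $(\zeta_{<t},Y_t)$. The case $t=0$ identifies the law of $u$, so $\zeta$ has the law required in (5).

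These two conclusions show that $(u-m_t,\xi_{\ge t})$ is independent of $(\zeta_{<t},Y_t)$. Moreover, $\zeta$ is a function of $\zeta_{<t}$ and $(u-m_t,\xi_{\ge t})$. The vector $Y$ is integrable by (4), so $\mathbb E[Y_t\mid\zeta]=\mathbb E[Y_t\mid\zeta_{<t}]$. Since $\mathscr C$ is convex and the flow equations are linear, $\mathbb E[Y\mid\zeta]$ is a plan. Thus $G(\theta,w)\le\mathbb E[c\cdot Y]\le\lambda_*$.

For the last assertion, repeat the argument with $p^N=\hat p=p$ and $u^N=0$. No posterior is needed. ∎

*Proof of Proposition 1.* The offline part of Lemma 5, with Lemma 4, bounds the upper limit by $G(\theta,\infty)$. By the offline part of Lemma 6, $\liminf\sqrt N(V-V_N)(p,r,x^N)\ge G(\theta,\infty)$ whenever the initial states $x^N$ tend to $x$. Since $V-V_N\ge0$ and $X_0\to x$ in probability, Fatou's lemma bounds the lower limit. ∎

Consequently, at a regular instance every online policy satisfies

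$$\sqrt N\,\Delta_N=\mathbb E\Lambda-G(\theta,\infty)+o(1). \tag{15}$$

By Theorem 1, the error term is bounded by a constant that depends only on the structure.

## Appendix F: Proof of Theorem 2

*Regular and degenerate $\theta$.* By Lemma 3, step iv) is used with probability at least $1-Ce^{-N/C}$. Apply step i) to the true $(\theta,w)$, with the same $\omega$. Call the result $(\theta^\circ,w^\circ)$, and let $\pi^\circ$ be the map that step iv) assigns to it. The two pilots differ with probability at most

$$\mathbb E\big[|\hat\theta-\theta|+|W-w|\big]/\delta=O(N^{-1/4}).$$

Couple VALP with the policy that tracks (8) using $\pi^\circ$. They agree outside an event of probability $O(N^{-1/4})$. By (3), (10) and (11), both have $\mathbb E\Lambda^2=O(L_N^2)$. By Cauchy–Schwarz their values of $\mathbb E\Lambda$ differ by $o(1)$.

Given $\omega$, the map $\pi^\circ$ is deterministic, and $(\theta^\circ,w^\circ)$ is within $C\delta$ of $(\theta,w)$. Lemma 5 and two applications of (6) give

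$$\mathbb E\Lambda\le\inf_{\pi\in\Pi_{L_N}}J(\theta,w;\pi)+L_N^{-1}+CL_N\delta^{1/2}+o(1).$$

The right side tends to $G(\theta,w)$ by Lemma 4. Now (15) gives (b).

*Regular and non-degenerate $\theta$.* Fix a small $\epsilon>0$. With probability at least $1-Ce^{-N/C}$ we have $|\hat\theta-\theta|+|\mu|\le\epsilon$. On this event, for large $N$, step iii) is used with the faces of $\theta$.

We then have $|a_t-z_t|\le C|X_t-\mathcal Uz_t|$. While this is small, $a_t\in\mathscr F_t\cap\mathscr Z(X_t)$, and so $|Z_t-a_t|\le C_0/N$. Also $|X_{t+1}-\mathcal Uz_{t+1}|\le|Z_t-z_t|+\epsilon$. By induction these statements hold for all $t$, if $\epsilon$ is small enough.

Since $a-z\in\mathsf D$, we get $c\cdot(Z-z)=c\cdot(Z-a)\le C/N$. Lemma 3(c), applied conditionally on the exploration history, gives $\Delta_N=O(1/N)$.

The point $a_t$ is the only point of the face $\mathscr F_t\cap\mathscr Z(X_t)$ of $\mathscr Z(X_t)$, so it is a vertex. Under the integrality hypothesis $Z=a$, and only the exceptional event contributes to the gap. This proves (c).

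Here $\mathcal Mb(\zeta)$ is a plan of zero cost, because $\mathcal M$ is block lower triangular. So $G(\theta,w)=G(\theta,\infty)=0$, and (b) holds too.

*Part (a).* For regular $\theta$ it follows from (b). Otherwise step ii) is used whenever $|\hat\theta-\theta|\le\delta$. This fails with probability at most $Ce^{-\sqrt N/C}$, so Theorem 1 gives the claim. ∎

## Appendix G: Proof of Theorem 3

The maps $x(p)=\lim\mathbb E_pX_0$ and $w(p)=\lim\mathbb E_pW$ are measurable. By Lemma 4, so is $\kappa(p)$.

Draw $p$ uniformly from $\mathscr P'$ and run all the $N$-systems with this kernel. Let $\mathcal E_N$ be the exploration history, and put $F_N=\mathbb E[1_O(p)\Lambda\mid\mathcal E_N]\ge0$. Then

$$\int_O\mathbb E_p\Lambda\,dp=\mathbb EF_N\ge\mathbb E[1_O(p)F_N].$$

For every continuous $\psi$ on $\mathscr P$, consistency of $\hat p$ gives

$$\mathbb E\big|1_O(p)-\mathbb P(p\in O\mid\mathcal E_N)\big|\le2\,\mathbb E|1_O(p)-\psi(\hat p)|\to2\,\mathbb E|1_O(p)-\psi(p)|.$$

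The limit can be made arbitrarily small. Hence $\mathbb P(p\in O\mid\mathcal E_N)\to1_O(p)$ in probability.

Choose a subsequence that attains $\liminf\mathbb EF_N$. Thin it so that this convergence and $(\hat p,X_0,W)\to(p,x(p),w(p))$ hold almost surely. Lemma 6 then gives $\liminf F_N\ge G(\theta(p),w(p))$ almost surely on $\{p\in O\}$. By Fatou's lemma,

$$\liminf_N\int_O\mathbb E_p\Lambda\,dp\ge\int_OG(\theta(p),w(p))\,dp .$$

Equation (15) and bounded convergence give (9).

Suppose the last assertion fails. Then there are an integer $k$ and a Borel set $O\subset\mathscr R$ of positive measure on which $\kappa\le k$ and $\sqrt N\Delta_N\le\kappa-1/k$ for all $N\ge k$. This contradicts (9). ∎

## Appendix H: Proof of Theorem 4

### A. Part (a)

Keep $\theta$ fixed, and let $G[\Gamma]$ be the value of the program when $\zeta$ is centred Gaussian with covariance $\Gamma$. Since $\mathscr C$ is a cone, $G[s^2\Gamma]=sG[\Gamma]$ for $s>0$.

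Suppose $\Gamma\preceq\Gamma'$. Write $\zeta'=\zeta+\eta$, with $\eta$ an independent centred Gaussian. If $Y$ is a plan for $\zeta'$, then averaging $Y(\zeta+\eta)$ over $\eta$ gives a plan for $\zeta$ with the same cost. Thus $G[\Gamma]\le G[\Gamma']$.

For a fixed $\iota$, put $k=(z_{t,\iota})_{t<T}$. The covariance of $(\zeta_{t,\iota})_{t<T}$ is $(\operatorname{diag}k+kk^\top/w_\iota)\otimes\Sigma_\iota$. By Cauchy–Schwarz, $kk^\top\preceq|k|\operatorname{diag}k$. The covariances for $w$ and for $\infty$ therefore satisfy

$$\Gamma_\infty\preceq\Gamma_w\preceq(1+\alpha)\Gamma_\infty .$$

This gives the first two inequalities. The third follows from $\alpha\le T/\min_\iota w_\iota$ and $G(\theta,\infty)\le J(\theta,\infty;0)=K\,\mathbb E|b(\xi)|\le C$. The non-degenerate case was settled in Appendix F. ∎

### B. A Criterion for Positivity

Suppose $\mathcal A_p:\mathsf D\to\mathsf H^{T+1}$ is bijective and some $\dim\mathsf D_t$ differs from $d$. Let $\tau$ be the first such time, and write $\mathcal M_{st}$ for the blocks of the inverse.

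Each leading block of the triangular operator $\mathcal A_p$ is onto. Hence $\mathcal U:\mathsf D_t\to\mathsf H$ is bijective for $t<\tau$, and $\dim\mathsf D_\tau>d$. In particular $\tau<T$, and for $t<\tau$ the component $(\mathcal Mb)_t$ depends only on $b_0,\dots,b_t$.

Choose $0\ne y_\tau\in\mathsf D_\tau$ with $\mathcal Uy_\tau=0$, and extend it by zero to the other times. Applying $\mathcal M\mathcal A_p$ gives $y_\tau=-\mathcal M_{\tau,\tau+1}\mathcal Py_\tau$. Therefore

$$\mathcal M_{\tau,\tau+1}\ne0. \tag{16}$$

**Lemma 7.** *Let $\theta$ be regular and degenerate, with $p$ of full support and $\sum_{t>\tau}\mathcal M_{\tau t}\ne0$. Then $\kappa(\theta,w)>0$ for all finite $w$.*

*Proof.* A *tail plan* is an integrable $Y'\in\mathscr C$ that vanishes before $\tau$, has $Y'_t$ depending only on $\xi_\tau,\dots,\xi_{t-1}$, and satisfies

$$\mathcal A_pY'=(0,\dots,0,b_{\tau+1}(\xi),\dots,b_T(\xi)).$$

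Let $G_\tau$ be the infimum of $\mathbb E[c\cdot Y']$ over tail plans. Adding $\mathcal M(b_0(\xi),\dots,b_\tau(\xi),0,\dots,0)$ to a tail plan gives a plan for $w=\infty$ with the same cost. Hence $G(\theta,\infty)\le G_\tau$.

Let $Y$ be a plan for finite $w$. Let $Y^+$ be $Y$ with its components before $\tau$ set to zero. Then $c\cdot Y\ge c\cdot Y^+$, since $Y-Y^+\in\mathscr C$. With $\mathcal G=\sigma(u,\xi_{<\tau})$, put

$$\bar b=\mathbb E[\mathcal A_pY^+\mid\mathcal G]=\Big(0,\dots,0,\ \mathcal UY_\tau,\ \sum_\iota z_{\tau,\iota}u_\iota,\ \dots,\ \sum_\iota z_{T-1,\iota}u_\iota\Big).$$

Conditionally on $\mathcal G$, the vector $Y^+-\mathcal M\bar b$ is a tail plan. Therefore

$$\mathbb E[c\cdot Y\mid\mathcal G]\ge G_\tau\quad\text{almost surely}. \tag{17}$$

Apply (4) to $\mathbb E[Y^+\mid\mathcal G]\in\mathscr C$ and read off component $\tau$. With $\mathcal Bu=\sum_{t>\tau}\mathcal M_{\tau t}\sum_\iota z_{t-1,\iota}u_\iota$, this gives

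$$|Y_\tau-\mathcal M_{\tau\tau}\mathcal UY_\tau-\mathcal Bu|\le C\,\mathbb E[c\cdot Y\mid\mathcal G]. \tag{18}$$

For $q\in\mathsf H$, let $q^i$ be its restriction to $\mathbf S_i$. The choice $u_\iota=q^{i_\iota}/\nu_{i_\iota}$ gives $\mathcal Bu=\sum_{t>\tau}\mathcal M_{\tau t}q$. So $\mathcal B$ is non-zero on the space of vectors $u$ whose rows sum to zero.

Given $\zeta_{<\tau}$, the $u_\iota$ are independent Gaussians with covariances $\Sigma_\iota/(w_\iota+\sum_{t<\tau}z_{t,\iota})$. These are non-singular on that space, because $p$ has full support. Thus some coordinate of $\mathcal Bu$ has a fixed positive conditional variance, whereas $Y_\tau$ is a function of $\zeta_{<\tau}$.

The left side of (18) therefore exceeds $C(G_\tau+1)$ with probability at least some $\eta>0$ that does not depend on the plan. Together with (17), this gives $G(\theta,w)\ge G_\tau+\eta>G(\theta,\infty)$. ∎

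### C. Parts (b) and (c)

Openness is part of Lemma 3. Call an instance *bad* if it is not regular, or if it is degenerate with $\sum_{t>\tau}\mathcal M_{\tau t}=0$. The bad set is Borel. By Lemma 7 it suffices to show that it is null.

The same $p$ and $r$ are used at every step, so the steps cannot be perturbed separately. We use a deformation of the kernel that acts on step $t$ through a factor $\lambda^t$.

Let $p^0_\iota$ be uniform on $\mathbf S_{i_\iota}$, and let $x^0\in\mathscr X$ be uniform within each gang. For $p$ in the affine hull of $\mathscr P$, $\lambda>0$ and $q\in\mathsf H$, define

$$p^{\lambda,q}_\iota=\lambda p_\iota+(1-\lambda)p^0_\iota+q^{i_\iota}/\nu_{i_\iota}.$$

For fixed $(\lambda,q)$ this is an invertible affine map of the affine hull. By Tonelli's theorem it is enough to fix $p$ and show that $(p^{\lambda,q},r,x)$ is a bad instance only for a null set of $(\lambda,q,r,x)$.

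For $z\in\mathscr Z$ we have $\mathcal P^{\lambda,q}z=\lambda\mathcal Pz+(1-\lambda)x^0+q$. Put $(\mathcal R_\lambda y)_t=\lambda^ty_t$. On sequences with zero mass in each gang at each time,

$$\mathcal A_{p^{\lambda,q}}=\mathcal R_\lambda\,\mathcal A_p\,\mathcal R_\lambda^{-1}. \tag{19}$$

Fix one of the finitely many products of faces $\mathscr F=\prod_t\mathscr F_t$, with parallel space $\mathsf D$. Consider the parameters for which some optimal solution lies in the relative interior of $\mathscr F$.

*Case 1: $\mathcal A_py=0$ for some non-zero $y\in\mathsf D$.* By (19), both $\pm\mathcal R_\lambda y$ are feasible directions. Optimality forces $\sum_t\lambda^t\,r\cdot y_t=0$. This is a non-trivial polynomial equation in $(\lambda,r)$, so the parameters form a null set.

*Case 2: some non-zero $v\in\mathsf H^{T+1}$ is orthogonal to $\mathcal A_p\mathsf D$.* By (19), $\mathcal R_\lambda^{-1}v$ is orthogonal to $\mathcal A_{p^{\lambda,q}}\mathsf D$. Fix $\bar z\in\mathscr F$. A feasible point can lie in $\mathscr F$ only if $\mathcal R_\lambda^{-1}v$ is orthogonal to $\mathcal A_{p^{\lambda,q}}\bar z-(x,0,\dots,0)$. This reads

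$$v_0\cdot x+\Big(\sum_{t\ge1}\lambda^{-t}v_t\Big)\cdot q=\psi(\lambda),$$

where $\psi$ does not depend on $(x,q)$. For all but finitely many $\lambda$, this is a non-trivial affine equation in $(x,q)$. The parameters again form a null set.

Outside these null sets, the flow operator is bijective on the space $\mathsf D$ of every optimal solution. If there were two optimal solutions, their difference would lie in the space $\mathsf D$ of their midpoint and in the kernel of that operator. So the solution is unique, and the instance is regular.

*Case 3: $\mathcal A_p$ is bijective on $\mathsf D$, and some $\dim\mathsf D_t\ne d$.* By (19), the inverse for $p^{\lambda,q}$ has blocks $\lambda^{s-t}\mathcal M_{st}$. The derivation of (16) is purely algebraic and applies to $p$. Hence $\sum_{t>\tau}\lambda^{\tau-t}\mathcal M_{\tau t}$ vanishes for only finitely many $\lambda$.

The bad set is therefore null. ∎

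## References

[AB22] K. E. Avrachenkov and V. S. Borkar. Whittle index based Q-learning for restless bandits with average reward. *Automatica*, 139:110186, 2022.

[AM08] D. Adelman and A. J. Mersereau. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, 56(3):712–727, 2008.

[AM23] N. Akbarzadeh and A. Mahajan. On learning Whittle index policy for restless bandits with scalable regret. *IEEE Transactions on Control of Network Systems*, 2023.

[BS20] D. B. Brown and J. E. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 66(7):3029–3050, 2020.

[BZ23] D. B. Brown and J. Zhang. Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation. *Operations Research*, 2023.

[CGST86] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

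[CN23] E. Che and H. Namkoong. Adaptive experimentation at scale: A computational framework for flexible batches. arXiv:2303.11582, 2023.

[FMN24] J. Fu, B. Moran and J. Niño-Mora. Multi-action restless bandits with weakly coupled constraints: Simultaneous learning and controlling. arXiv:2412.03326, 2024.

[FMN26] J. Fu, B. Moran and J. Niño-Mora. Weakly-coupled multi-action restless bandits – exponential convergence in probability. arXiv:2604.15683, 2026.

[GGY23] N. Gast, B. Gaujal and C. Yan. Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality. *Mathematics of Operations Research*, 2023.

[GGY24] N. Gast, B. Gaujal and C. Yan. Reoptimization nearly solves weakly coupled Markov decision processes. arXiv:2211.01961, 2024.

[Hay69] R. H. Hayes. Statistical estimation problems in inventory control. *Management Science*, 15(11):686–701, 1969.

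[Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[HP23] K. Hirano and J. R. Porter. Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117, 2023.

[HZX+26] Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132, 2026.

[vdV98] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[Whi88] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25:287–298, 1988.

[WXTT23] K. Wang, L. Xu, A. Taneja and M. Tambe. Optimistic Whittle index policy: Online learning for restless bandits. *AAAI*, 37:10131–10139, 2023.

[WZWX26] T. Wu, M. Zurek, W. Wang and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

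[YR23] C. Yan and A. Reiffers-Masson. Certainty equivalence control-based heuristics in multi-stage convex stochastic optimization problems. arXiv:2308.13166, 2023.

[YWY25] C. Yan, W. Wang and L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. *Advances in Neural Information Processing Systems*, 2025. arXiv:2410.15003.

[ZF21] X. Zhang and P. I. Frazier. Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911, 2021.

[Zha18] A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170:821–845, 2018.
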